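# Repairing the Bootstrap in Causal Discovery with Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear structural equation models with homoscedastic errors, causal effects are identifiable from observational data. The obvious way to account for the unknown graph is to repeat graph selection and estimation on bootstrap samples. The resulting intervals are known to undercover, and this has been attributed to the singularities of the model. We ask whether the bootstrap can be repaired, and at what price.

For two variables, we show that the usual 95% interval has worst-case asymptotic coverage 0.8825, and that the fault lies with the estimator. We give a continuous extension of the causal effect whose percentile interval is uniformly valid at every nominal level and has optimal worst-case order of length. In contrast, subsampling any root-$n$ extension has worst-case coverage at most one half.

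For $d$ variables, the bootstrap of the standard top-down method becomes uniformly valid after a change of nominal level that depends on $d$ alone. Without this change its worst-case coverage is $d^{-(1+o(1))d}$, eventually lower than if structure uncertainty were ignored. At nominal error level $\exp(-d-x\sqrt d)$, the worst-case coverage tends to $\Phi(x)$. Hence $e^{d+O(\sqrt d)}$ resamples are necessary and sufficient.

## 1 Introduction

A causal effect that is estimated in a learned graph can be wrong because the coefficients are noisy or because the graph is wrong. The bootstrap appears to handle both problems at once, and it has long been used to assess learned graphs (Friedman et al., 1999). Linear models with homoscedastic errors are a natural test case. Their graph is identifiable (Peters and Bühlmann, 2014), and a causal ordering can be found by comparing conditional variances (Chen et al., 2019).

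Strieder et al. (2021) observed that the bootstrap undercovers even for two variables, and concluded that the singular points of the model rule it out. They also searched without success for a continuous extension of the effect that would permit subsampling. They and Strieder and Drton (2023, 2024) therefore turned to test inversion. Other proposals resample the tests of the PC algorithm, with coverage guaranteed at each fixed distribution (Chang et al., 2026), or randomize the selection and target a graph-dependent parameter (Gradu et al., 2025). Zhao (2026) studies the length of uniformly valid intervals near a weak edge. Limits of bootstrap probabilities at irregular boundaries have been computed in other problems by Efron and Tibshirani (1998), Drton and Williams (2011) and Wang et al. (2017). We are not aware of work that determines how badly the bootstrap can fail for causal effects, or whether the failure can be removed.

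In this article we show that it can be removed. For two variables it suffices to change the estimator at covariance matrices that fit neither causal direction (Section 3). In any dimension it suffices to change the nominal level, and we determine the required change sharply (Section 4). Both repairs are valid uniformly over all graphs and all coefficients, and neither requires Gaussian errors.

## 2 Background

This section introduces the model, the percentile interval, and the coordinates used in all proofs.

### 2.1 Structural Equation Models

We observe $n$ independent copies of a vector $X=(X_1,\dots,X_d)$ that solves $X=BX+\epsilon$. The unknown matrix $B$ is supported on a directed acyclic graph and is otherwise unrestricted. The errors $\epsilon_j$ are i.i.d. from a fixed distribution with mean zero and $\kappa^2:=\mathrm{Var}[\epsilon_j^2]\in(0,\infty)$. Our estimators are invariant under a common rescaling of the variables, so we take $\mathrm{Var}[\epsilon_j]=1$.

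With $A=(I_d-B)^{-1}$, the target is the *total causal effect*
$$\theta=\mathcal C(1\to2)=A_{21}.$$
An *extension* is a measurable function $T$ on the positive definite cone that equals $\theta$ at every covariance matrix of the model.

### 2.2 Resampling

Let $\hat\Sigma$ be the empirical second moment matrix and $\Sigma^*$ its version for a nonparametric bootstrap sample. We write $P^*$ for probability given the data. The *percentile interval* with nominal error level $\alpha\in(0,1)$ is
$$C_n=\big\{\psi:\ P^*(T(\Sigma^*)\ge\psi)\ge\alpha/2\ \text{ and }\ P^*(T(\Sigma^*)\le\psi)\ge\alpha/2\big\}.$$
It covers $\theta$ exactly when both
$$p_n^+=P^*(T(\Sigma^*)\ge\theta)\quad\text{and}\quad p_n^-=P^*(T(\Sigma^*)\le\theta)$$
are at least $\alpha/2$. Its *worst-case coverage* is
$$c(T,\alpha)=\liminf_{n\to\infty}\ \inf_B\ P_B(\theta\in C_n).$$

To bound this quantity from below, we take an arbitrary sequence $B_n$ and pass to subsequences as needed. Symbols such as $O_P$ refer to the joint law of sample and resample. The matrices $\hat\Sigma$ and $\Sigma^*$ are singular with vanishing probability, uniformly in $B$, and we ignore this event.

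### 2.3 Local Coordinates

Fix a causal ordering of the true graph. Factor the second moment matrix of the resampled errors as $LDL^T$, with $D$ diagonal and $L$ unit lower triangular in this ordering. Then $\Sigma^*=(AL)D(AL)^T$. Thus $D_k$ is the residual variance of $X_k$ given its predecessors.

If $X_2$ comes after $X_1$, then regressing $X_2$ on $X_1$ and the predecessors of $X_1$ gives the coefficient $(AL)_{21}$. Its error is
$$(AL)_{21}-\theta=\sum_{j\text{ after }1}A_{2j}L_{j1}.\tag{1}$$

Collect the numbers $\sqrt n\,\kappa^{-1}\log D_k$ and $\sqrt n\,L_{jk}$, for $j$ after $k$, in a vector $\xi^*$. Define $\hat\xi$ in the same way from the original sample. The joint law of $(\hat\xi,\xi^*)$ does not depend on $B$. Throughout, $Y$ and $Z$ are independent standard normal vectors, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

**Lemma 1.** *Let $E_n$ and $E$ be Borel sets. Suppose that for Lebesgue almost every $x$ we have $\mathbb 1_{E_n}(x_n)\to\mathbb 1_E(x)$ whenever $x_n\to x$. Then $P^*(\xi^*\in E_n)$ converges in distribution to $P(Y+Z\in E\mid Y)$. The convergence holds jointly for finitely many such sequences of sets.*

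*Proof.* The variables $\epsilon_k^2/\kappa$ and $\epsilon_j\epsilon_k$, $j<k$, are uncorrelated and have unit variance. By the central limit theorem and the delta method, $\hat\xi$ converges in distribution to $Y$. By their bootstrap versions (van der Vaart, 1998, Theorems 23.4 and 23.5), the conditional law $\nu_n$ of $\xi^*-\hat\xi$ converges in probability to the law $\nu$ of $Z$.

For deterministic sequences $y_n\to y$ and $\nu_n'\to\nu$, the extended continuous mapping theorem (ibid., Theorem 18.11) gives $\nu_n'(E_n-y_n)\to\nu(E-y)$. A second application of that theorem, to the pair $(\hat\xi,\nu_n)$, proves the claim. ∎

## 3 Bivariate Case

For $d=2$ there are two models:
$$\text{(M1)}\quad X_1=\epsilon_1,\ \ X_2=\beta X_1+\epsilon_2;\qquad\qquad\text{(M2)}\quad X_2=\epsilon_2,\ \ X_1=\beta X_2+\epsilon_1.$$
The effect $\theta$ is $\beta$ under (M1) and zero under (M2). We assign $\beta=0$ to (M2).

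### 3.1 Representation of Causal Effect

For a covariance matrix $\Sigma$ with correlation $\rho$, put
$$\lambda=\log\frac{\Sigma_{22}}{\Sigma_{11}},\qquad J=-\log(1-\rho^2),\qquad r=\frac12+\frac{\lambda}{2J},$$
where $r$ is defined for $\rho\ne0$. The two models are the curves $\lambda=J$ and $\lambda=-J$, which are tangent at $\rho=0$. So $r=1$ on (M1) and $r=0$ on (M2). Every function $h$ with $h(0)=0$ and $h(1)=1$ therefore gives an extension
$$T_h(\Sigma)=\frac{\Sigma_{12}}{\Sigma_{11}}\,h(r),\qquad T_h(\Sigma)=0\ \text{ if }\rho=0.$$

To evaluate $T_h$ on a resample, let $b$ be the regression slope in the true causal direction. Let $V$ be the logarithm of the second entry of $D$ divided by the first, in the true ordering. Write
$$b=\beta+t/\sqrt n,\qquad V=\sqrt2\,\kappa\,v/\sqrt n.$$
Then $(t,v)$ is an orthogonal projection of $\xi^*$, so Lemma 1 applies to it. Direct calculation gives $J=\log(1+b^2e^{-V})$ and
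$$\begin{aligned}\text{(M1):}&\quad \lambda=V+J,&& r=1+V/(2J),&&\Sigma^*_{12}/\Sigma^*_{11}=b;\\ \text{(M2):}&\quad \lambda=-V-J,&& r=-V/(2J),&&\Sigma^*_{12}/\Sigma^*_{11}=be^{\lambda}.\end{aligned}\tag{2}$$

Changing the signs of $\beta$ and $t$ changes the sign of $T_h-\theta$. It thus suffices to consider sequences $\beta_n\ge0$ that stay in one model and satisfy
$$\sqrt n\,\beta_n\to u\in[0,\infty],\qquad \sqrt n\,\beta_n^2/(\sqrt2\,\kappa)\to\mu\in[0,\infty].$$
Along such a sequence, $\sqrt n\,b\to u+t$ and $\sqrt n\,J/(\sqrt2\,\kappa)\to\mu$, locally uniformly in $(t,v)$.

### 3.2 Selecting the Direction

The usual estimator selects (M1) when $\Sigma_{11}\le\Sigma_{22}$. It corresponds to $h(r)=\mathbb 1\{r\ge1/2\}$ and is the method `Bootstrap1` of Strieder et al. (2021). We denote its worst-case coverage by $c_2(\alpha)$.

**Theorem 1.** *With $a=\alpha/2$,*
$$c_2(\alpha)=1-2a+a\log a-(1-a)\log(1-a).$$

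*Remark.* The formula gives $c_2(0.05)\approx0.8825$. The lowest coverage of this method in Table 1 of Strieder et al. (2021) is 0.89, at each of their three sample sizes. Since $c_2(0.017)>0.95$, a nominal 98.3% interval is a uniformly valid 95% interval.

*Proof.* Under (M2), the estimate equals $\theta=0$ whenever $v>0$. By Lemma 1, both $p_n^\pm$ are at least a quantity that converges to a uniform variable. The limiting error probability is therefore at most $a$.

Under (M1) with $\beta_n>0$, the estimate is at least $\theta$ exactly when $t\ge0$ and $V+J\ge0$. Hence $(p_n^+,p_n^-)$ converges in distribution to $(UQ,1-UQ)$, where $U=\Phi(Y_1)$ and $Q=\Phi(Y_2+\mu)$. The error probability converges to $m(\mu)=\mathbb E f(Q)$, where
$$f(q)=\min(1,a/q)+\big(1-(1-a)/q\big)_+.$$
For $\mu=0$, which is attained by $\beta_n=n^{-1/3}$, the variable $Q$ is uniform and
$$m(0)=2a-a\log a+(1-a)\log(1-a).$$

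It remains to show that $m(\mu)\le m(0)$. As a function of $a$, the difference $m(0)-2a$ is concave on $[0,1/2]$ and vanishes at both ends. So $m(0)\ge2a=m(\infty)$.

The function $f$ is nonincreasing on $(0,1-a]$ and at most $2a$ on $[1-a,1]$. Thus there is a $y_0$ such that $f(\Phi(y))-m(0)$ is nonnegative for $y<y_0$ and nonpositive for $y>y_0$. For finite $\mu\ge0$ we obtain
$$m(\mu)-m(0)=e^{-\mu^2/2}\,\mathbb E\Big[\big(f(\Phi(Y_2))-m(0)\big)\big(e^{\mu Y_2}-e^{\mu y_0}\big)\Big]\le0.\qquad∎$$

### 3.3 Extrapolating Beyond the Two Models

A selection rule can only err toward the other model. We remove this asymmetry by letting the estimate overshoot when $r$ lies well outside $[0,1]$. From now on, let
$$h(r)=\begin{cases}-\log(3/4-r),&r\le-1/4,\\ 0,&-1/4\le r\le1/4,\\ 2r-1/2,&1/4\le r\le3/4,\\ 1,&3/4\le r\le5/4,\\ 1+\log(r-1/4),&r\ge5/4.\end{cases}$$
The flat pieces are centered at the two models, and $h$ is unbounded in both directions. As $\rho\to0$ we have $T_h=O(|\rho|\log(1/|\rho|))$, so $T_h$ is continuous on the whole cone. It depends on neither $n$ nor $\alpha$.

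The aim is to make the sign of the estimation error symmetric, in the spirit of the median regularity of Kuchibhotla et al. (2023). To turn this symmetry into coverage, we use the following consequence of two standard Gaussian inequalities.

**Lemma 2.** *Let $g$ be measurable with $g(Ox)=-g(x)$ almost everywhere, for some orthogonal matrix $O$. Put $p(y)=P(g(y+Z)\ge0)$. Then $P(p(Y)\le a)\le a$ for all $a\in(0,1/2)$.*

*Proof.* We have $p(y)+p(Oy)\ge1$, so $H=\{p\ge1/2\}$ satisfies $P(Y\in H)\ge1/2$. The Neyman–Pearson lemma gives $p(y')\ge\Phi(-\|y'-y\|)$ for all $y\in H$; this step is familiar from randomized smoothing (Cohen et al., 2019).

Write $a=\Phi(-z)$. Then $p(Y)\le a$ implies $\mathrm{dist}(Y,H)\ge z$. By the Gaussian isoperimetric inequality (Borell, 1975), this event has probability at most $\Phi(-z)$ for any set $H$ of probability at least $1/2$. ∎

**Theorem 2.** *For every $\alpha\in(0,1)$, the percentile interval of $T_h$ has the following properties.*

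*(i) Its worst-case coverage is $c(T_h,\alpha)=1-\alpha$. Each endpoint fails with probability at most $\alpha/2+o(1)$, uniformly over both models.*

*(ii) If $n^{1/4}|\beta_n|\to\infty$, then with probability tending to one, $T_h(\Sigma^*)$ equals the least squares estimate that knows the true direction.*

*(iii) Its length is $O_P(n^{-1/4})$, uniformly over both models.*

*Remark.* For Gaussian errors and $\alpha<1/2$, the order in (iii) cannot be improved. The Kullback–Leibler divergence between (M1) and (M2) with the same $\beta$ is $\beta^4/2$. For $\beta$ a small multiple of $n^{-1/4}$, any uniformly valid interval thus contains both $0$ and $\beta$ with probability bounded away from zero. This effect of tangency is well known; see Evans (2020) and Zhao (2026).

*Proof.* (i) We compute the limit $g(t,v)$ of the sign of $T_h(\Sigma^*)-\theta$. By (2), under (M1),
$$\sqrt n\,\big(T_h(\Sigma^*)-\theta\big)=t+\sqrt n\,b\,\big\{h\big(1+V/(2J)\big)-1\big\}.$$
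Under (M2), the sign is that of $b\,h(-V/(2J))$. The limits below hold, in the sense required by Lemma 1, outside finitely many lines in the $(t,v)$-plane.

*Case $u<\infty$.* Here $\mu=0$, so $V/(2J)\to\mathrm{sign}(v)\cdot\infty$. Because $h$ is unbounded, $g=\mathrm{sign}((u+t)v)$ under (M1), and $g=-\mathrm{sign}((u+t)v)$ under (M2). Both functions change sign under the reflection $v\mapsto-v$.

*Case $u=\infty$.* Now $\sqrt n\,b\to\infty$ and $V/(2J)\to v/(2\mu)$, with the obvious meaning for $\mu\in\{0,\infty\}$. If $|v|<\mu/2$, then $r$ eventually lies in the flat piece around the true model. So $g=\mathrm{sign}(t)$ under (M1) and $g=0$ under (M2). If $|v|>\mu/2$, then $g=\mathrm{sign}(v)$ under (M1) and $g=-\mathrm{sign}(v)$ under (M2). Both functions change sign under $(t,v)\mapsto(-t,-v)$.

In each case, Lemma 2 applies to $g$ and to $-g$. Together with Lemma 1 and the portmanteau theorem, it gives
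$$\limsup_n P(p_n^\pm\le\alpha/2)\le\alpha/2.$$
For fixed $\beta>0$ under (M1) we have $g=\mathrm{sign}(t)$, and the coverage converges to exactly $1-\alpha$.

(ii) In this situation $\mu=\infty$, so $V/J\to0$ in probability.

(iii) If $|V|\le J/2$, the error of $T_h(\Sigma^*)$ is $t/\sqrt n$ or zero. Otherwise $J<2|V|=O_P(n^{-1/2})$. In that case $b^2=e^V(e^J-1)=O(J)$ and $|h(r)|=O(\sqrt{|V|/J})$, so both $T_h(\Sigma^*)$ and $\theta$ are $O_P(n^{-1/4})$.

Thus $n^{1/4}(T_h(\Sigma^*)-\theta)$ is tight, uniformly over both models. Markov's inequality transfers this bound to the bootstrap quantiles. ∎

### 3.4 Subsampling

In this subsection the data are Gaussian. Subsampling (Politis et al., 1999) needs a single rate at which $T(\hat\Sigma)-T(\Sigma)$ has a nondegenerate limit for every $\Sigma$. A continuous extension with this property, as sought by Strieder et al. (2021), does exist:
$$T_0(\Sigma)=\frac{\Sigma_{12}}{\Sigma_{11}}\min\{1,r_+\}+(-\lambda-J)_+,$$
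where the first term is zero at $\rho=0$.

Indeed, in the coordinates $(\rho,\lambda)$ this function equals $\rho e^{\lambda/2}$ for $\lambda\ge J$, equals $\rho e^{\lambda/2}r$ for $|\lambda|\le J$, and equals $-\lambda-J$ for $\lambda\le-J$. Away from the origin, each piece is smooth with nonzero gradient. The delta method for directional derivatives then gives an atomless limit at rate $\sqrt n$. At the origin, $\sqrt n\,T_0(\hat\Sigma)$ converges to $Y_1\mathbb 1\{Y_2>0\}+2(-Y_2)_+$, which is also atomless.

However, no such extension makes subsampling uniformly valid. This is an instance of the phenomenon described by Andrews and Guggenberger (2010). Let $k\to\infty$ with $k/n\to0$. Let $q_a$ be the $a$-quantile of $\sqrt k\,(T(\hat\Sigma_{\rm sub})-T(\hat\Sigma))$ over all subsamples of size $k$. The subsampling interval has endpoints $T(\hat\Sigma)-q_{1-\alpha/2}/\sqrt n$ and $T(\hat\Sigma)-q_{\alpha/2}/\sqrt n$.

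**Theorem 3.** *Let $T$ be any extension for which $\sqrt n\,T(\hat\Sigma)$ is tight under $\Sigma=I_2$. For every nominal level, the subsampling interval has worst-case coverage at most $1/2$.*

*Proof.* Choose $\beta_n$ with $n^{-1/2}\ll\beta_n\ll\min(k^{-1/2},n^{-1/4})$. Under (M1), a subsample has Kullback–Leibler divergence $k\beta_n^2/2\to0$ from a standard normal sample. So $\sqrt k\,T(\hat\Sigma_{\rm sub})$ is tight. By Markov's inequality, $q_{1-\alpha/2}-q_{\alpha/2}=O_P(1)$, and the interval has length $o_P(\beta_n)$.

Under (M1), the probabilities of containing $0$ and of containing $\beta_n$ therefore sum to at most $1+o(1)$. Because $n\beta_n^4\to0$, the first probability changes by $o(1)$ when we pass to (M2). The coverage probabilities under the two models thus sum to at most $1+o(1)$. ∎

## 4 Higher Dimensions

We now consider the *top-down* method of Chen et al. (2019). It repeatedly selects the variable with the smallest residual variance given those already selected. The estimate $T$ is the coefficient of $X_1$ in the regression of $X_2$ on $X_1$ and all variables selected before $X_1$. It is zero if $X_2$ is among these variables. For $d=2$ this is the estimator of Section 3.2. We write $c_d(\alpha)=c(T,\alpha)$.

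### 4.1 Calibration

The following deterministic fact is the reason why our bounds do not depend on $B$.

**Lemma 3.** *Let $S$ be the set of predecessors of $X_1$ in the ordering of Section 2.3. If*
$$D_k<D_1<D_j\quad\text{for all }k\in S\text{ and all }j\text{ after }1,\tag{3}$$
*then the top-down method applied to $\Sigma^*$ selects exactly the variables in $S$ before $X_1$.*

*Proof.* Suppose that the set $R$ selected so far is contained in $S$. Let $k$ be the first variable in the ordering that is not in $R$. All predecessors of $k$ lie in $R$, so its residual variance given $R$ is at most $D_k$. For $j\notin S$, the set $R$ consists of predecessors of $j$, so the residual variance of $j$ is at least $D_j$.

If $R\ne S$, then $k\in S$, and (3) forces the next selection to lie in $S$. If $R=S$, then $k=1$, and (3) forces the selection of $X_1$. ∎

For integers $l,m\ge0$ with $l+m=N$, define
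$$Q_{l,m}=P\Big(\max_{1\le k\le l}(Y_k+Z_k)<Y_0+Z_0<\min_{l<k\le N}(Y_k+Z_k)\ \Big|\ Y\Big).$$
Let $U$ be uniform on $(0,1)$ and independent of $Y$, and put
$$G_N(a)=\min_{l+m=N}P(UQ_{l,m}>a).$$
This function is continuous, and $G_N(a)\to1$ as $a\to0$.

**Theorem 4.** *For all $d\ge3$ and $\alpha\in(0,1)$,*
$$G_{d-1}(\alpha)\ \le\ c_d(\alpha)\ \le\ G_{d-2}(\alpha/2).$$

*Remark.* To obtain confidence $1-\gamma$, it suffices to solve $G_{d-1}(\alpha)=1-\gamma$ and report the percentile interval with this $\alpha$. The equation involves neither the data nor the error distribution.

Some such change is needed even for moderate $d$. By exchangeability, $\mathbb EQ_{l,m}=l!\,m!/(N+1)!$. Markov's inequality with $l=m=4$ then gives $c_{10}(0.05)<0.032$.

*Proof. Lower bound.* Pass to a subsequence along which the causal ordering is fixed. Put $l=|S|$ and $m=d-1-l$. By Lemma 1, the bootstrap probability of (3) converges in distribution to $Q=Q_{l,m}$.

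Suppose that $X_2$ comes after $X_1$. On the event (3), the error of $T(\Sigma^*)$ is given by (1). The vector $(A_{2j})_{j\text{ after }1}$ is nonzero because $A_{22}=1$, and we may assume that its direction converges. The sign of (1) depends only on $L$, while (3) depends only on $D$. By Lemma 1, $p_n^+$ and $p_n^-$ are bounded below by variables that converge jointly to $UQ$ and $(1-U)Q$.

If $X_2$ comes before $X_1$, then $T(\Sigma^*)=\theta=0$ on (3), and these bounds hold a fortiori. As $2\min(U,1-U)$ is uniform, the limiting coverage is at least $P(UQ>\alpha)$.

*Upper bound.* Split the variables $3,\dots,d$ into a set $K_-$ of $l$ confounders and a set $K_+$ of $m$ mediators, and let $K=K_-\cup K_+$. With $\delta=n^{-1/3}$, consider the model
$$\begin{aligned}X_k&=\epsilon_k\quad(k\in K_-),& X_1&=-\delta\sum_{k\in K_-}X_k+\epsilon_1,\\ X_k&=\delta X_1+\epsilon_k\quad(k\in K_+),& X_2&=\delta X_1+\sum_{k\in K}X_k+\epsilon_2.\end{aligned}$$
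We use the ordering $K_-,1,K_+,2$. The effect is $\theta=(m+1)\delta$.

On the variables in $K\cup\{1\}$, the off-diagonal entries of $\Sigma^*$ are $O_P(\delta)$. The residual variance of such a variable $k$, given any set of the others, is therefore
$$D_k+O_P(\delta^2)=D_k+o_P(n^{-1/2}).$$
The residual variance of $X_2$ is at least $2-o_P(1)$ as long as some member of $K$ has not been selected. The differences $\sqrt n(D_k-D_j)$ have continuous limit laws. So, with probability tending to one, the members of $K$ selected before $X_1$ form the set
$$R=\{k\in K:D_k<D_1\}.$$

If $X_2$ is also selected before $X_1$, then $T(\Sigma^*)=0<\theta$. Suppose it is not. For $k\in K\setminus R$, the coefficient of $X_1$ in the regression of $X_k$ on $(X_1,X_R)$ is $\pm\delta+o_P(\delta)$, according to whether $k\in K_\pm$. Summing these coefficients gives
$$T(\Sigma^*)=\delta\,\big(1+|K_+\setminus R|-|K_-\setminus R|\big)+o_P(\delta).$$
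Unless $R=K_-$, this is at most $\theta-\delta+o_P(\delta)$.

Up to an event of vanishing probability, $T(\Sigma^*)\ge\theta$ thus requires that $R=K_-$ and that (1) is nonnegative. By Lemma 1, $p_n^+$ is bounded above by a variable that converges in distribution to $UQ_{l,m}$. The limiting coverage is at most $P(UQ_{l,m}\ge\alpha/2)$. The variable $UQ_{l,m}$ has no atoms, and minimizing over $l+m=d-2$ completes the proof. ∎

### 4.2 The Price of Calibration

The two bounds in Theorem 4 are close enough to determine the behavior for large $d$. In the next result $n\to\infty$ first, as in the definition of worst-case coverage, and then $d\to\infty$.

**Theorem 5.** *As $d\to\infty$, the following statements hold.*

*(i) For fixed $\alpha\in(0,1)$, we have $c_d(\alpha)=d^{-(1+o(1))d}$.*

*(ii) For fixed $x\in\mathbb R$, we have $c_d\big(e^{-d-x\sqrt d}\big)\to\Phi(x)$.*

*(iii) The interval from the smallest to the largest of $M=\lceil e^{d+x\sqrt d}\rceil$ bootstrap estimates has worst-case coverage tending to $\Phi(x)$.*

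*Remark.* Consider the naive method that selects an ordering once and reports the usual regression interval. Apply Lemma 3 to $\hat\Sigma$. The event (3) has limiting probability $l!\,m!/d!$ and is asymptotically independent of the $t$-statistic. So the naive method has worst-case coverage at least $(1-\alpha)/(d\,2^{d-1})$. By (i), bootstrapping at the nominal level is, for large $d$, less reliable in the worst case than ignoring structure uncertainty altogether.

*Proof.* Conditioning on $Y_0+Z_0$ gives
$$Q_{l,m}=\int\varphi(s-Y_0)\,e^{\Lambda(s)}\,ds,\qquad\Lambda(s)=\sum_{k\le l}\log\Phi(s-Y_k)+\sum_{k>l}\log\Phi(Y_k-s),$$
where $k$ ranges over $1,\dots,N$. We call $(l,m)$ *balanced* if $l=\lfloor N/2\rfloor$.

(i) By Theorem 4, it suffices to prove $G_N(a)=N^{-(1+o(1))N}$ for fixed $a\in(0,1)$.

Put $F(s)=\mathbb E\,\Phi(s+Y_1)^N$. Convolutions of log-concave functions are log-concave (Prékopa, 1973), so
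$$F(s)F(-s)\le F(0)^2=(N+1)^{-2}.$$
For balanced $(l,m)$, Jensen's inequality and $F\le1$ give
$$\mathbb E\,Q_{l,m}^N\le\sup_s F(s)^lF(-s)^m\le(N+1)^{-2l}.$$
Hence $G_N(a)\le a^{-N}(N+1)^{-(N-1)}$.

Conversely, fix $w$ with $P(|Z_0|\le w)>\sqrt a$, and put $z=\sqrt{2\log N}$. For any $(l,m)$, consider the event
$$U>\sqrt a,\qquad|Y_0|\le1,\qquad Y_k\le-z-w-1\ \ (k\le l),\qquad Y_k\ge z+w+1\ \ (k>l).$$
On it, $Q_{l,m}\ge P(|Z_0|\le w)\,\Phi(z)^N$. This exceeds $\sqrt a$ for large $N$, because $N\Phi(-z)\to0$. The event has probability equal to a positive constant times $\Phi(-z-w-1)^N=N^{-(1+o(1))N}$.

(ii) The variable $\Gamma_N=-\Lambda(0)$ is a sum of $N$ independent standard exponential variables. We have $|(\log\Phi)'(y)|\le1+|y|$. Hence, for $|s|\le1/N$,
$$\Lambda(s)\ge\Lambda(0)-\frac1N\sum_k(2+|Y_k|).$$
Restricting the integral to these values of $s$ yields
$$-\log(UQ_{l,m})\le\Gamma_N+\log N+O_P(1),\quad\text{uniformly in }(l,m).\tag{4}$$

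For balanced $(l,m)$, the means of the terms of $\Lambda'(0)$ cancel, up to at most one term. So $\Lambda'(0)=O_P(\sqrt N)$. The function $-(\log\Phi)''$ is positive and continuous, and a positive fraction of the $Y_k$ lie in $[-1,1]$. There is thus a constant $\eta>0$ such that $-\Lambda''\ge\eta N$ on $[-1,1]$, with probability tending to one.

Since $\Lambda$ is concave, with probability tending to one it attains its maximum in $[-1,1]$, and this maximum is at most $\Lambda(0)+\Lambda'(0)^2/(2\eta N)$. Therefore
$$-\log(UQ_{l,m})\ge\Gamma_N-O_P(1)\quad\text{for balanced }(l,m).\tag{5}$$

By (4), (5) and the central limit theorem for $\Gamma_N$, we have $G_N(a_N)\to\Phi(x)$ whenever $-\log a_N=N+x\sqrt N+o(\sqrt N)$. This applies to both bounds in Theorem 4.

(iii) Given the data, the range of $M$ bootstrap estimates contains $\theta$ with probability between
$$\big(1-2e^{-M\min(p_n^+,p_n^-)}\big)_+\quad\text{and}\quad\min(1,Mp_n^+).$$
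Both expressions are bounded, continuous and monotone in $p_n^\pm$. The proof of Theorem 4 therefore shows that the worst-case coverage lies between
$$\min_{l+m=d-1}\mathbb E\big(1-2e^{-MUQ_{l,m}/2}\big)_+\quad\text{and}\quad\min_{l+m=d-2}\mathbb E\min(1,MUQ_{l,m}).$$

For $N\in\{d-1,d-2\}$, the variable $(\log M-\Gamma_N)/\sqrt d$ is asymptotically normal with mean $x$ and variance one. By (4), the first bound has limit inferior at least $\Phi(x)$. By (5), the second has limit superior at most $\Phi(x)$. ∎

## 5 Conclusion

The singularities of homoscedastic linear models do not rule out the bootstrap. For two variables, an estimator that extrapolates beyond the two causal directions makes the ordinary percentile interval uniformly valid. It agrees with the known-direction estimator once the coefficient is large compared with $n^{-1/4}$. Subsampling, the usual remedy for a failing bootstrap, cannot be repaired by any root-$n$ extension.

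In higher dimensions, the top-down method needs only a different nominal level, but the level must be of order $e^{-d}$, up to a factor $e^{O(\sqrt d)}$. With substantially fewer than $e^d$ resamples, even the full range of the bootstrap estimates misses the effect in the worst case.

Our results are asymptotic in $n$. For $d\ge3$, Theorem 4 bounds the worst-case coverage without determining it exactly. We have also not found an analogue of $T_h$ for $d\ge3$. Such an extension would avoid the exponential number of resamples, and constructing one is a natural problem for further work.
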